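# Minimax Combination of Pairwise Independent Biometric Matchers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independence of biometric matchers can be defined for two matchers at a time, but the product rule used to combine them needs mutual independence. We ask which combination is best when the score densities of each matcher are known and the scores are only pairwise independent within each class. We solve this minimax problem exactly, provided that the posterior probabilities of the individual matchers have densities bounded by a constant $K$ and that there are at least $M_0(K)$ matchers. The solution is a weighted sum of posteriors compared with a random threshold, and its error rates have a closed form. For arbitrary densities and any number of matchers, the same rule is optimal up to an explicit factor. In an example with Gaussian scores, the worst-case error of the product rule is exponentially larger.

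## 1 Introduction

A verification system receives scores $x_1,\dots,x_M$ from $M$ matchers and decides whether the attempt is genuine (class 1) or an impostor (class 2). Tulyakov and Govindaraju [1] call two matchers independent if the joint density of their scores factorizes within each class. They combine $M$ matchers by multiplying the one-dimensional densities $p_{ij}(x_j)$, where $i$ is the class, and they suggest that independence may be more valuable with three or more matchers.

With three or more matchers, however, independence of every pair does not imply that the joint density is a product. What can be guaranteed from the definition as it stands, and which combination guarantees it?

For $t\in(0,1)$ put $t_1=t$, $t_2=1-t$, $\bar p_j=t_1p_{1j}+t_2p_{2j}$, and

$$\eta_j=\frac{t_1p_{1j}}{\bar p_j},\qquad Z_j=\int\frac{p_{1j}p_{2j}}{\bar p_j},\qquad D=\sum_{j=1}^M\Big(\frac1{Z_j}-1\Big).\tag{1}$$

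Thus $\eta_j$ is the posterior of matcher $j$ for the prior $t$. Comparing $\sum_j\eta_j(x_j)/Z_j$ with a suitable random threshold guarantees the false reject and false accept rates

$$\mathrm{FRR}\le\frac{1-t}{1+D},\qquad \mathrm{FAR}\le\frac{t}{1+D}.$$

Our main result, Theorem 2, is that this guarantee is exactly optimal when the $\eta_j$ have densities bounded by $K$ and $M\ge M_0(K)$. No rule, additive or not, can then improve one worst-case rate without worsening the other. The equality holds at finite $M$, and the matchers may all be different.

## 2 Previous Work

Under mutual independence the product rule is the Bayes rule; see [2] for recent error bounds with binary scores. Kittler et al. [3] obtained the sum rule as an approximation to it for posteriors close to the priors, and explained its good performance by its low sensitivity to estimation errors. Snelick et al. [4] proposed weights inversely proportional to the error rates of the matchers. Our weights are of this kind. At the other extreme, when the dependence is arbitrary, robust aggregation leads to following a single source [5, 6].

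The closest work is on minimax classification from low-order information. Lanckriet et al. [7] fix the class means and covariances, leaving the marginal distributions free. Eban et al. [8] fix the class-conditional pair marginals of discrete features and approximate the minimax error within a factor of two. Razaviyayn et al. [9] obtain a factor of two for randomized rules. Their rule reduces to least-squares regression under a separability condition. Without that condition the regression bound remains valid, but its approximation guarantee is lost. Our upper bound is a Chebyshev bound of the same type, and clipped linear randomization also appears in [10]. Our contribution is the exact converse for pairwise independent scores.

Extremal probabilities of prescribed events, such as unions and intersections, are known exactly for pairwise independent bits [11, 12]. For identically distributed $k$-wise independent bits, nearly matching bounds for the intersection are given in [13]. We need a construction that works against every rule at once. It uses random vectors with a constant sum, as in the theory of joint mixability [14], but here all bivariate marginals are prescribed too. Correcting marginals by mixing distributions is an idea used in [15].

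Scores are real, and densities are taken with respect to any $\sigma$-finite measure, so discrete scores are allowed.

**Definition 1.** *A joint distribution $Q_i$ of $M\ge2$ scores is admissible for class $i$ if every pair $(x_j,x_k)$, $j\ne k$, has density $p_{ij}(x_j)p_{ik}(x_k)$. A rule is a measurable function $\phi(\mathbf x)\in[0,1]$, the probability of accepting. Its worst-case error rates are*

$$R_1(\phi)=\sup_{Q_1}\int(1-\phi)\,dQ_1,\qquad R_2(\phi)=\sup_{Q_2}\int\phi\,dQ_2,$$

*where the suprema are over admissible distributions.*

## 3 Combining Pairwise Independent Matchers with Density Functions

Fix $t$. We have $Z_j\le1$ by the inequality between harmonic and arithmetic means. We assume $Z_j>0$, since otherwise matcher $j$ makes no errors. Define

$$\pi_j=\frac{p_{1j}p_{2j}}{Z_j\bar p_j},\qquad g_{1j}=\frac{1-\eta_j}{t_2Z_j}-1,\qquad g_{2j}=\frac{\eta_j}{t_1Z_j}-1.$$

Then $\pi_j$ is a probability density and $\pi_j=p_{ij}(1+g_{ij})$ for both classes. In particular $g_{ij}$ has mean zero in class $i$. Put

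$$v_{ij}=\int g_{ij}^2\,p_{ij}=\int g_{ij}\,\pi_j,\qquad V_i=\sum_jv_{ij},\qquad S_i=\sum_jg_{ij}(x_j).$$

Summing the identity $t_2g_{1j}+t_1g_{2j}=1/Z_j-1$, and also its mean under $\pi_j$, gives

$$t_2S_1+t_1S_2=D=t_2V_1+t_1V_2.\tag{2}$$

### 3.1 Errors of the Sum Rule

Let

$$u_i=\frac{1+S_i}{1+V_i},\qquad \alpha_1=\frac{t_2(1+V_1)}{1+D},\qquad \alpha_2=\frac{t_1(1+V_2)}{1+D}.$$

By (2), $\alpha_1+\alpha_2=1$ and $\alpha_1u_1+\alpha_2u_2=1$. Hence $\alpha_1(2u_1-1)+\alpha_2(2u_2-1)=1$.

Let $\phi_t$ be $\alpha_2(2u_2-1)$ clipped to $[0,1]$. Then $1-\phi_t$ is $\alpha_1(2u_1-1)$ clipped to $[0,1]$. Since $2u-1\le u^2$,

$$1-\phi_t\le\alpha_1u_1^2,\qquad \phi_t\le\alpha_2u_2^2.$$

Under any admissible $Q_i$, the sum $S_i$ has mean $0$ and variance $V_i$, so $\mathrm E u_i^2=1/(1+V_i)$. This bounds both errors of $\phi_t$. The deterministic rule that accepts when $u_2\ge1$ errs in class $i$ only if $u_i\ge1$, so its errors are at most $1/(1+V_i)$. Expressing $u_2$ through the posteriors gives the following statement.

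**Theorem 1.** *Let $T=\sum_j\eta_j(x_j)/Z_j$. The rule $\phi_t$ accepts when $T\ge\tau$, where $\tau$ is uniform on $[\tau_0,\tau_0+(1+D)/2]$ and $\tau_0=t_1(2M-1+V_2)/2$. For all $M$ and all densities,*

$$R_1(\phi_t)\le\frac{t_2}{1+D},\qquad R_2(\phi_t)\le\frac{t_1}{1+D}.$$

*With the fixed threshold $\tau=t_1(M+V_2)$, the errors satisfy $R_i\le1/(1+V_i)$.*

For the converse we use one observation. Suppose that admissible $Q_1,Q_2$ satisfy $Q_i\ge m_i\nu$ for a common probability distribution $\nu$. Then every rule satisfies

$$\frac1{m_1}\int(1-\phi)\,dQ_1+\frac1{m_2}\int\phi\,dQ_2\ge\int(1-\phi)\,d\nu+\int\phi\,d\nu=1.\tag{3}$$

We want $m_i=1/(1+V_i)$. Equality in Theorem 1 forces $u_i\in\{0,1\}$, so the pairwise independent variables $g_{ij}$ must have a sum that takes only two values. The next subsection provides the tool for constructing them.

### 3.2 Constant Sums with Prescribed Pair Marginals

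Let $\rho_1,\dots,\rho_M$ be Lebesgue probability densities with mean zero, supported in $[-L,L]$ and bounded by $L$. Their variances $w_j$ lie in $[1/(12L^2),L^2]$. Put $W=\sum_jw_j$. In this subsection, constants depend only on $L$, and bounds on functions hold uniformly almost everywhere.

A *pair system* $\Gamma$ is a family of signed measures $\Gamma_{jk}$, one for each pair of indices, with densities

$$1+a_j(y_j)+a_k(y_k)-\frac{y_jy_k}{W}+\beta_{jk}(y_j,y_k)\tag{4}$$

relative to $\rho_j\otimes\rho_k$. Here $a_j$ is bounded with $\rho_j$-mean zero, and $\beta_{jk}$ is bounded with mean zero in each variable separately. We write $\beta_{kj}(z,y)=\beta_{jk}(y,z)$. Any consistent family of bivariate distributions with bounded densities relative to $\rho_j\otimes\rho_k$ has this form.

The system is *balanced* if

$$\sum_{k=1}^M\mathrm E_\Gamma[f(y_j)\,y_k]=0\quad\text{for all }j\text{ and all bounded }f.$$

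This is necessary for $\Gamma$ to come from a distribution on the hyperplane $\sum_ky_k=0$. For a small constant $\varepsilon\le1/4$, chosen below, put

$$\|\Gamma\|=\max\Big\{M^{3/4}\max_j\|a_j\|_\infty,\ \frac M\varepsilon\max_{j,k}\|\beta_{jk}\|_\infty\Big\}.$$

We define $\|\Gamma-\Gamma'\|$ by applying the same formula to $a-a'$ and $\beta-\beta'$. We first realize any balanced $\Gamma$ with $\|\Gamma\|\le1$ approximately, and then remove the error. Throughout, $M$ is large.

**Step 1: consequences of balance.** Taking $f=1$ gives $\sum_k\int za_k(z)\rho_k(z)\,dz=0$. Substituting (4) for general $f$ then gives

$$\sum_{k\ne j}\int z\,\beta_{jk}(y,z)\rho_k(z)\,dz=-ya_j(y)+\int za_j(z)\rho_j(z)\,dz-\frac{yw_j}W=O(M^{-3/4}).\tag{5}$$

**Step 2: a trial distribution.** Choose a uniformly random partition $P$ of the indices into pairs, with one singleton if $M$ is odd. Call its parts blocks. Two given indices form a block with probability $q\in\{1/M,1/(M-1)\}$.

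Given $P$, draw the blocks independently. A block $\{j,k\}$ has density $1+a_j+a_k+\beta_{jk}/q$ relative to $\rho_j\otimes\rho_k$, and this lies in $[1/2,3/2]$. A singleton has density $1+a_j$ relative to $\rho_j$.

Let $U_b$ be the sum of the variables in block $b$, minus its mean. The $U_b$ are bounded and have bounded densities. By Step 1 the means add to zero, so $\sum_bU_b=\sum_jy_j$. Let $W_P$ be the variance of this sum. If $k$ is the partner of $j$, define

$$\Delta_j(y)=\frac1q\int z\,\beta_{jk}(y,z)\rho_k(z)\,dz.$$

For a singleton put $\Delta_j=0$. Also put $\Delta=W^{-1}\sum_j\int y\Delta_j(y)\rho_j(y)\,dy$. Both $\Delta_j$ and $\Delta$ are $O(\varepsilon)$. Direct integration gives, for $j\in b$,

$$\tilde y_j:=\mathrm E[U_b\mid y_j]=y_j+\Delta_j(y_j)+O(M^{-3/4}),\qquad W_P=W\big(1+\Delta+O(M^{-3/4})\big).\tag{6}$$

By (5), the averages of $\Delta_j$ and $\Delta$ over $P$ are $O(M^{-3/4})$.

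Now condition on $\sum_bU_b=0$, separately for each $P$. Precisely, give the block sums the normalized product of their densities on this hyperplane, and draw each block from its conditional distribution given its sum. Let $\mu$ be the average of the resulting distributions over $P$.

**Step 3: the effect of conditioning.** Fix $P$ and one or two blocks, and let $u$ be the sum of their $U_b$. Conditioning multiplies their joint density by $\varphi_-(-u)/\varphi(0)$. Here $\varphi$ is the continuous density of the sum over all blocks, and $\varphi_-$ is that of the sum over the remaining blocks. We claim that

$$\frac{\varphi_-(-u)}{\varphi(0)}=A_0+A_1u-\frac{u^2}{2W_P}+O(M^{-3/2}),\qquad A_0=1+O(M^{-1}),\quad A_1=O(M^{-1}).\tag{7}$$

Let $\hat\varphi_-$ be the characteristic function of the remaining sum, and let $W'=W_P+O(1)$ be its variance. Expanding the logarithm of each factor gives constants $\xi_0,c>0$ such that

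$$\big|\hat\varphi_-(\xi)-e^{-W'\xi^2/2}\big|=O\big(M|\xi|^3e^{-cM\xi^2}\big)\qquad(|\xi|\le\xi_0).$$

For $|\xi|>\xi_0$, each factor has modulus at most $1-c'$ for a constant $c'>0$. Indeed, for small $c'$, a bounded density on a bounded interval cannot put half its mass on a set $\{y:\cos(\xi y-\omega)>1-2c'\}$. By Plancherel's theorem the product of two factors has a bounded $L^1$ norm. Hence $\int_{|\xi|>\xi_0}|\hat\varphi_-|$ is exponentially small in $M$.

In the inversion formula on $|\xi|\le\xi_0$, expand $e^{i\xi u}$ to second order. Since $u$ is bounded and $\int|\xi|^re^{-cM\xi^2}d\xi=O(M^{-(r+1)/2})$, we get

$$\varphi_-(-u)=A_0'+A_1'u-\frac{u^2}{2W'\sqrt{2\pi W'}}+O(M^{-2}),\qquad A_1'=O(M^{-3/2}).$$

The same estimates give $\varphi(0)=(2\pi W_P)^{-1/2}+O(M^{-1})$. Division yields (7), apart from the bound on $A_0$. That bound holds because the ratio has mean one under the unconditioned distribution.

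**Step 4: the pair marginals of $\mu$.** Suppose that $j$ and $k$ lie in different blocks. Take the conditional expectation of (7) given $y_j,y_k$, and multiply by $(1+a_j)(1+a_k)$. The density of $(y_j,y_k)$ relative to $\rho_j\otimes\rho_k$ is

$$1+a_j+a_k+h(y_j)+h'(y_k)-\frac{\tilde y_j\tilde y_k}{W_P}+O(M^{-3/2}),$$

where $h$ and $h'$ are functions of one variable, of size $O(M^{-1})$. By (6), for small $\varepsilon$,

$$\frac{\tilde y_j\tilde y_k}{W_P}=\frac1W\Big[y_jy_k+y_j\Delta_k(y_k)+y_k\Delta_j(y_j)-y_jy_k\Delta+O(\varepsilon^2+M^{-3/4})\Big].$$

If $j$ and $k$ form a block, their density is $1+a_j+a_k+\beta_{jk}/q+O(M^{-1})$. This is the preceding density formula, with $h=h'=0$, plus $\beta_{jk}/q+O(M^{-1})$. This case has probability $q$.

Average over $P$. The terms linear in $\Delta_j,\Delta_k,\Delta$ contribute $O(M^{-7/4})$, by Step 2. So the pair density of $\mu$ equals (4), plus one-variable functions of size $O(M^{-1})$, plus a remainder $O(\varepsilon^2M^{-1}+M^{-3/2})$. The pair system $\tilde\Gamma$ of $\mu$ therefore satisfies

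$$\tilde a_j-a_j=O(M^{-1}),\qquad \tilde\beta_{jk}-\beta_{jk}=O(\varepsilon^2M^{-1}+M^{-3/2}).$$

Thus $\|\tilde\Gamma-\Gamma\|=O(M^{-1/4}+\varepsilon+M^{-1/2}/\varepsilon)$. Choose $\varepsilon$ small and then $M$ large, so that this is at most $1/4$. The system $\tilde\Gamma$ is balanced, because $\mu$ is concentrated on the hyperplane.

**Step 5: removing the error.** We use the iteration from the proof of the open mapping theorem. Let $\Gamma^*$ be balanced with $\|\Gamma^*\|\le1/2$, and put $\Gamma^{(0)}=\Gamma^*$. Apply Steps 1–4 to $\Gamma^{(n)}$, obtaining $\mu_n$ with pair system $\tilde\Gamma^{(n)}$, and set

$$\Gamma^{(n+1)}=\Gamma^*+2\big(\Gamma^{(n)}-\tilde\Gamma^{(n)}\big).$$

This system is balanced and has norm at most $1$, so the process continues. The mixture $\sum_{n\ge0}2^{-n-1}\mu_n$ has pair system

$$\sum_{n\ge0}2^{-n-1}\Big(\Gamma^{(n)}-\tfrac12\Gamma^{(n+1)}+\tfrac12\Gamma^*\Big)=\Gamma^*.$$

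This establishes the lemma.

**Lemma 1.** *For every $L$ there are $\varepsilon>0$ and $M_1$ with the following property. If $M\ge M_1$, every balanced pair system with $\|\Gamma\|\le1/2$ is the family of bivariate marginals of a probability distribution on $\{\sum_jy_j=0\}$.*

### 3.3 Least Favorable Distributions

Call the matchers *$K$-regular at $t$* if, in both classes, every $\eta_j(x_j)$ has a Lebesgue density bounded by $K$. Assume this, and let constants depend only on $K$.

A variable in $[0,1]$ with density at most $K$ has mean at least $1/(2K)$. Hence

$$t_1Z_j=\int\eta_jp_{2j}\ge\frac1{2K},\qquad t_2Z_j=\int(1-\eta_j)p_{1j}\ge\frac1{2K}.$$

It follows that $-1\le g_{ij}\le2K$. Also, $g_{ij}$ has density at most $K$ in class $i$, so $V_i$ is of order $M$.

The conditional distribution of $x_j$ given $\eta_j$ is the same in both classes. It therefore suffices to construct joint distributions of the posteriors, and afterwards to draw the scores independently from these conditional distributions. Each $g_{ij}$ is an invertible affine function of $\eta_j$, so we may use it as the coordinate.

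**The common part.** Let $\rho_j$ be the density of $y_j=g_{1j}-v_{1j}$ under $\pi_j$. It satisfies the assumptions of Section 3.2 with $L$ depending only on $K$. With $w_j$ and $W$ as there, put

$$H=\sum_j\frac{w_j}{W-2w_j},\qquad \kappa_j=\frac1{(1+H)(W-2w_j)}.$$

Then

$$\sum_{k\ne j}(\kappa_j+\kappa_k)w_k=\kappa_j(W-2w_j)+\sum_k\kappa_kw_k=1.$$

So the pair densities $1-(\kappa_j+\kappa_k)y_jy_k$ form a balanced system. Since $\kappa_j+\kappa_k=1/W+O(M^{-2})$, it has $a_j=0$ and $\beta_{jk}=O(M^{-2})$.

For large $M$, Lemma 1 gives a distribution $\nu$ with marginals $\pi_j$ on which $S_1=V_1$. By (2), also $S_2=V_2$ on it. Its pair marginals $\nu_{jk}$ have densities $1+O(M^{-1})$ relative to $\pi_j\otimes\pi_k$.

**The remaining part.** Fix a class, drop the index $i$, and put $m=1/(1+V)$. Consider

$$\Gamma_{jk}=\frac{p_j\otimes p_k-m\nu_{jk}}{1-m},\qquad\text{with marginals}\qquad p_j'=\frac{p_j-m\pi_j}{1-m}=p_j\big(1+O(M^{-1})\big).$$

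Under $p_j'$ the mean of $g_j$ is $-v_j/V$. Now let $\rho_j$ be the density of $y_j=g_j+v_j/V$ under $p_j'$. Then $\sum_jy_j=S+1$ and $W=V+O(1)$, and the assumptions of Section 3.2 hold again.

The system is balanced. Indeed, $S=V$ under $\nu$, so for bounded $f$,

$$(1-m)\,\mathrm E_\Gamma[f(y_j)(S+1)]=\int f\,(g_j+1)\,p_j-m(V+1)\int f\,\pi_j=0.$$

Moreover,

$$\Gamma_{jk}-p_j'\otimes p_k'=-\frac m{(1-m)^2}(\pi_j-p_j)\otimes(\pi_k-p_k)-\frac m{1-m}\big(\nu_{jk}-\pi_j\otimes\pi_k\big).$$

Relative to $p_j'\otimes p_k'$, the right side has density

$$-\frac{g_jg_k}V+O(M^{-2})=-\frac{y_jy_k}W+O(M^{-2}).$$

So again $a_j=0$ and $\beta_{jk}=O(M^{-2})$. For large $M$, Lemma 1 gives a distribution $Q'$ with pair marginals $\Gamma_{jk}$. Then $Q^*=m\nu+(1-m)Q'$ is admissible and dominates $m\nu$.

We do this for both classes with the same $\nu$ and apply (3). By (2), the bounds of Theorem 1 meet the resulting inequality with equality. This proves the main result.

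**Theorem 2.** *For every $K$ there is $M_0(K)$ with the following property. If $M\ge M_0(K)$ matchers are $K$-regular at $t$, there are admissible $Q_1^*,Q_2^*$ such that every rule satisfies*

$$(1+V_1)\int(1-\phi)\,dQ_1^*+(1+V_2)\int\phi\,dQ_2^*\ge1.$$

*Consequently*

$$R_1(\phi_t)=\frac{1-t}{1+D},\qquad R_2(\phi_t)=\frac t{1+D},$$

*and any rule with a smaller value of one worst-case rate has a larger value of the other.*

Some condition on $M$ is needed. For $M=2$ regular matchers, $S_i$ has a density, so the bounds of Theorem 1 are strict.

Now let $c_i>0$ be the cost of an error in class $i$ multiplied by the prior of that class. Differentiating (1) under the integral gives $D'(t)=V_2-V_1$. By (2), the derivative of

$$F(t)=\frac{c_1(1-t)+c_2t}{1+D(t)}$$

is $[c_2(1+V_1)-c_1(1+V_2)]/(1+D)^2$. At an interior minimum we therefore have $c_1/(1+V_1)=c_2/(1+V_2)=F(t)$. Theorems 1 and 2 give the minimax cost.

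**Corollary 1.** *Suppose that $F$ attains its minimum at $t\in(0,1)$, that the matchers are $K$-regular at this $t$, and that $M\ge M_0(K)$. Then*

$$\min_\phi\big[c_1R_1(\phi)+c_2R_2(\phi)\big]=F(t),$$

*and $\phi_t$ attains the minimum. The value $F(t)$ is also the largest Bayes cost of any admissible pair $Q_1,Q_2$. The fixed-threshold sum rule has worst-case cost at most $2F(t)$.*

### 3.4 Arbitrary Densities

Without regularity we use a different construction, which loses an explicit factor. Let $p_j$ be any densities, and let $g_j$ satisfy $\int g_jp_j=0$ and $-1\le g_j\le B$, where $B\ge1$. Put

$$v_j=\int g_j^2p_j,\qquad V=\sum_jv_j,\qquad m=\frac1{1+(\sqrt V+8B)^2}.$$

We generate the scores one at a time. Let $\theta_1=1$ with probability $m$, and $\theta_1=-m/(1-m)$ otherwise. Given the past, draw $x_j$ from $p_j(1+\theta_jg_j)$. Write

$$s_j=\mathrm E\theta_j^2,\qquad I_j=\mathbf 1\{|\theta_j|\le1/(2B)\},\qquad \gamma_j=s_j/\mathrm EI_j.$$

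If $I_j=0$, put $\theta_{j+1}=\theta_j$. Otherwise put

$$\theta_{j+1}=\theta_j-\gamma_j\,\frac{g_j(x_j)}{1+\theta_jg_j(x_j)}.$$

The increment has conditional mean $-\gamma_jI_j\int g_jp_j=0$. So $\theta_j$ is a martingale with mean zero, as long as the process is defined.

To show that it is defined, we prove two claims by induction. First, $\theta_j=1$ or $|\theta_j|\le1/B$, so that $p_j(1+\theta_jg_j)$ is a density. Second,

$$1/s_j\ge(r_j+8B)^2,\qquad\text{where } r_j^2=\sum_{k\ge j}v_k.$$

Both hold for $j=1$, since $s_1=m/(1-m)$. Assume them for $j$, and put $z=B\sqrt{s_j}\le1/8$. Chebyshev's inequality gives $\mathrm EI_j\ge1-4z^2$. Hence $\gamma_j\le1/(60B^2)$, the increment is at most $1/(30B)$ in absolute value, and the first claim persists.

When $I_j=1$ we have $1/(1+\theta_jg_j)\le1+2B|\theta_j|$. Therefore

$$s_{j+1}-s_j\le s_j^2v_j\frac{1+2z}{(1-4z^2)^2}\le s_j^2v_j(1+4z),$$

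which implies $1/s_{j+1}\ge1/s_j-v_j(1+4z)$. If $v_j=0$ the second claim follows at once. Otherwise it follows from

$$(r_j+8B)^2-(r_{j+1}+8B)^2\ge v_j\Big(1+\frac{8B}{r_j}\Big)\ge v_j(1+4z).$$

Since $\mathrm E\theta_j=0$, the score $x_j$ has density $p_j$. For bounded $f$, the choice of $\gamma_j$ gives

$$\mathrm E[\theta_{j+1}f(x_j)]=\mathrm E\theta_j\int fp_j+(s_j-\gamma_j\mathrm EI_j)\int fg_jp_j=0.$$

By the martingale property, $\mathrm E[\theta_kf(x_j)]=0$ for all $k>j$. Thus, for bounded $f'$,

$$\mathrm E[f(x_j)f'(x_k)]=\int fp_j\int f'p_k+\mathrm E[\theta_kf(x_j)]\int f'g_kp_k=\int fp_j\int f'p_k.$$

Finally, if $\theta_1=1$ then all $\theta_j=1$, and the scores are drawn independently from $p_j(1+g_j)$. We have shown the following.

**Lemma 2.** *With $p_j$, $g_j$ and $m$ as above, there is a pairwise independent distribution with marginals $p_j$ that dominates $m\bigotimes_jp_j(1+g_j)$.*

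Applying this to both classes, and using (3) with $\nu=\bigotimes_j\pi_j$, gives a converse without any regularity assumption.

**Theorem 3.** *For all $M$, all densities and all $t\in(0,1)$, let $B=\max_{i,j}1/(t_iZ_j)$. Every rule satisfies*

$$\sum_{i=1}^2\big[1+(\sqrt{V_i}+8B)^2\big]R_i(\phi)\ge1.$$

*Hence, if $V_1,V_2>0$, no rule reduces both bounds for $\phi_t$ in Theorem 1 by a factor greater than $\max_i(1+8B/\sqrt{V_i})^2$.*

## 4 Comparison with Other Score Normalizations

Could another normalization of the scores do as well as the posterior? Let all matchers have the same densities, fix $t$, and drop the index $j$. Consider rules that accept when $\sum_jh(x_j)\ge\tau$. The threshold $\tau$ may depend on $M$ and may be random, independently of the scores.

Suppose that $1,\eta,h$ are linearly independent elements of $L^1(\pi)$. Then there is a bounded $\psi$ with

$$\int\psi\,\pi=0,\qquad\int\psi\eta\,\pi=1,\qquad\int\psi h\,\pi=-1.$$

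For small $s>0$, define the densities $\pi^{(1)}=\pi(1+s\psi)$ and $\pi^{(2)}=\pi(1-s\psi)$. The ratios $\pi^{(i)}/p_i$ are bounded, and the formulas for $g_i$ give

$$\int\Big(\frac{\pi^{(i)}}{p_i}-1\Big)^2p_i=v_i-\frac{2s}{t_{3-i}Z}+O(s^2).$$

Fix $s$ so that this is less than $v_i$ for both classes. By Lemma 2 there are $c>0$ and, for large $M$, admissible $Q_i\ge m_i(\pi^{(i)})^{\otimes M}$ with $m_i(1+V_i)\ge1+2c$.

Let $\bar h=\int h\pi$. By the law of large numbers, with probability tending to one, $\sum_jh(x_j)$ is below $M\bar h$ under $(\pi^{(1)})^{\otimes M}$ and above it under $(\pi^{(2)})^{\otimes M}$. Writing $\omega=\Pr(\tau\ge M\bar h)$, we obtain

$$R_1\ge(1-o(1))\,m_1\omega,\qquad R_2\ge(1-o(1))\,m_2(1-\omega).$$

These bounds are uniform in the threshold, which gives the next theorem.

**Theorem 4.** *Let the matchers have identical densities, fix $t$, and let $1,\eta,h$ be linearly independent in $L^1(\pi)$. There is $c>0$ such that, for all large $M$, every rule that thresholds $\sum_jh(x_j)$ satisfies*

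$$(1+V_1)R_1+(1+V_2)R_2\ge1+c.$$

*For $\phi_t$ the left side is at most $1$.*

The product rule corresponds to $h=\log(\eta/(1-\eta))$. This function is in $L^1(\pi)$, because $\pi$ is proportional to $\eta(1-\eta)\bar p$. Theorem 4 therefore applies to the product rule whenever $\eta$ has a density.

## 5 Examples with Artificial Score Densities

As in [1], let the genuine and impostor scores of matcher $j$ be normal with means $1$ and $0$ and common variance $\sigma_j^2$. Take equal priors and $t=1/2$. By symmetry $V_1=V_2=D$. Also $Z_j=2\varrho_j$, where

$$\varrho_j=\int\frac{p_{1j}p_{2j}}{p_{1j}+p_{2j}}$$

is the asymptotic nearest-neighbor error of matcher $j$ [16]. The sum rule thus weights each posterior by the reciprocal of that error.

**Equal variances.** The posterior is logit-normal and so has a bounded density. For each fixed $\sigma$ and all sufficiently large $M$, Theorem 2 shows that the minimax error probability is exactly

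$$\frac{\varrho}{2\varrho+M(1-2\varrho)}.$$

Under mutual independence the Bayes error is $\Phi(-\sqrt M/(2\sigma))$, where $\Phi$ is the standard normal distribution function. The pairwise definition therefore guarantees a decrease of order $1/M$, in place of an exponential one.

**One strong matcher and many weak ones.** Let $n=2^d-1$. Take one matcher with $\sigma^2=4/n$ and $n$ matchers with $\sigma=1$. For the strong matcher, $Z\le\int\sqrt{p_1p_2}=e^{-n/32}$. Theorem 1 then gives the sum rule

$$R_1+R_2\le e^{-n/32}.$$

To bound the product rule, let $\epsilon_1,\dots,\epsilon_n$ be the nontrivial $\pm1$-valued characters of a uniform element of $\mathbb F_2^d$. They are pairwise independent, and all equal $1$ with probability $1/(n+1)$. Give the weak matchers the genuine scores $1-\epsilon_j|G_j|$, with independent standard normal $G_j$. Draw the strong score independently. This distribution is admissible.

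Given that all $\epsilon_j=1$, the sum of the log-likelihood ratios has mean $n(5/8-\sqrt{2/\pi})<-n/6$ and variance less than $n$. It is therefore negative with conditional probability at least $1-36/n$. The reflection $x\mapsto1-x$ gives the corresponding impostor distribution. So, with any fixed or random threshold, the product rule has

$$R_1+R_2\ge\frac{1-36/n}{n+1}.$$

For large $n$ this is exponentially worse than the sum rule, and also than the strong matcher used alone.

## 6 Conclusion

For sufficiently many matchers whose posteriors have uniformly bounded densities, pairwise independence leads to an exactly solvable combination problem. The minimax rule is a weighted sum of posteriors with a random threshold, and it uses the same $2M$ one-dimensional densities as the product rule. In this setting the sum rule is optimal without any assumption that the posteriors are close to the priors.

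We have not computed $M_0(K)$, and the value supplied by the proof is likely to be large. Below it, Theorems 1 and 3 still apply. The least favorable distributions of Theorem 2 are singular, while those of Theorem 3 have densities. The best deterministic rule is determined here only within a factor of two. We have also treated the score densities as known, and the effect of estimating them remains to be studied.

## References

1. Tulyakov, S., Govindaraju, V.: Utilizing independence of multimodal biometric matchers (2006)
2. Kontorovich, A., Avital, A.: Sharp bounds on aggregate expert error. In: ALT (2025)
3. Kittler, J., Hatef, M., Duin, R., Matas, J.: On combining classifiers. IEEE Trans. PAMI **20** (1998) 226–239
4. Snelick, R., Uludag, U., Mink, A., Indovina, M., Jain, A.: Large-scale evaluation of multimodal biometric authentication using state-of-the-art systems. IEEE Trans. PAMI **27** (2005)
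5. de Oliveira, H., Ishii, Y., Lin, X.: Robust merging of information. In: EC (2021)
6. Arieli, I., Babichenko, Y., Talgam-Cohen, I., Zabarnyi, K.: A random dictator is all you need (2023)
7. Lanckriet, G., El Ghaoui, L., Bhattacharyya, C., Jordan, M.: A robust minimax approach to classification. JMLR **3** (2002)
8. Eban, E., Mezuman, E., Globerson, A.: Discrete Chebyshev classifiers. In: ICML (2014)
9. Razaviyayn, M., Farnia, F., Tse, D.: Discrete Rényi classifiers. In: NIPS (2015). arXiv:1511.01764
10. Farnia, F., Tse, D.: A minimax approach to supervised learning. In: NIPS (2016)
11. Benjamini, I., Gurel-Gurevich, O., Peled, R.: On k-wise independent distributions and Boolean functions. arXiv:1201.3261
12. Ramachandra, A., Natarajan, K.: Tight probability bounds with pairwise independence. SIAM J. Discrete Math. **37** (2023)
13. Peled, R., Yadin, A., Yehudayoff, A.: The maximal probability that k-wise independent bits are all 1. arXiv:0801.0059
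14. Wang, B., Wang, R.: Joint mixability. Math. Oper. Res. **41** (2016)
15. Alon, N., Goldreich, O., Mansour, Y.: Almost k-wise independence versus k-wise independence. Inform. Process. Lett. **88** (2003)
16. Cover, T., Hart, P.: Nearest neighbor pattern classification. IEEE Trans. Inform. Theory **13** (1967) 21–27
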